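# Uniform Convergence or a Single Pass: How the Sample Complexity of Nonlinear Policy Evaluation and Nonconvex Learning Depends on the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced methods for policy evaluation (PE) with nonlinear function approximation, such as PILOT, make many passes over $M$ stored transitions. Their guarantees count oracle calls and do not say how large $M$ must be. Two sufficient sizes are classical for making a population gradient in $\mathbb R^d$ smaller than $\epsilon$. Uniform convergence needs $\tilde{\mathcal O}(d\epsilon^{-2})$ samples, and a single variance-reduced pass needs $\mathcal O(\epsilon^{-3})$. We prove that no algorithm with polynomially many oracle calls improves on the better of the two by more than logarithmic factors, however it reuses its data. Specifically: i) under mean-squared smoothness the sample complexity is $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-3}\})$; ii) without it, the sample complexity is $\tilde\Theta(\min\{d\epsilon^{-2},\epsilon^{-4}\})$; iii) both results hold for nonconvex learning and for finding temporal difference (TD) fixed points on reversible chains. The proof builds an interactive fingerprinting attack into a smooth objective whose dimension is nearly linear in the number of samples it defeats.

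## 1 Introduction

PE estimates the value function of a policy from observed transitions. It has two costs: collecting the transitions and computing with them. In many applications collection is the more expensive, so transitions are stored and replayed.

The computational cost of replay is well studied. PILOT (Liu et al., 2024), following Wai et al. (2019), treats nonlinear PE as a finite-sum minimax problem. It brings the empirical gradient norm below $\epsilon$ with $\mathcal O(M+\sqrt M\epsilon^{-2})$ incremental first-order oracle (IFO) calls. Here $M$ is an input, and the empirical objective stands in for the population one.

The collection cost is much less well understood. Justifying that substitution by uniform convergence costs a factor of $d$, the number of parameters. For convex losses this factor is unnecessary, since $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice in any dimension (Foster et al., 2019). One might hope that careful replay also avoids it for nonlinear models. We therefore ask:

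*If replay is free, how many samples does a nonlinear model with $d$ parameters need?*

We answer this up to logarithmic factors for black-box algorithms, a class that contains all IFO methods. Our results are as follows.

- **Below a critical dimension, uniform convergence is optimal.** Under mean-squared smoothness, $\tilde\Omega(d\epsilon^{-2})$ samples are necessary for $d\le 1/\epsilon$. Without mean-squared smoothness this holds for $d\le 1/\epsilon^2$.
- **Above it, replay saves only logarithmic factors.** The single-pass rates of SPIDER and SGD become optimal as soon as $d$ reaches $1/\epsilon$ and $1/\epsilon^2$, respectively.
- **Additional computation helps little.** Allowing $Q$ oracle calls weakens the lower bound only by a power of $\log Q$.

Table 1: Samples needed for $\|\nabla F\|\le\epsilon$ under mean-squared smoothness.

| Result | Data reuse | Dimension | Samples |
|---|---|---|---|
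| SPIDER (Fang et al., 2018) | Single pass | Any | $\mathcal O(\epsilon^{-3})$ |
| Uniform convergence (Theorem 2) | Free | Any | $\tilde{\mathcal O}(d\epsilon^{-2})$ |
| Arjevani et al. (2023) | Every round is charged | Large | $\Omega(\epsilon^{-3})$ |
| Foster et al. (2019) | Free | Any | $\Omega(\epsilon^{-2})$ |
| **Theorem 1** | Free, polynomially many calls | At least polylogarithmic | $\tilde\Omega(\min\{d\epsilon^{-2},\epsilon^{-3}\})$ |

## 2 Related work

**1) Complexity of finding stationary points:** Arjevani et al. (2023) proved that SGD (Ghadimi & Lan, 2013) and SPIDER use an optimal number of oracle rounds in high dimension. This does not limit a method that returns to a small dataset for many rounds. Foster et al. (2019) separated sample complexity from oracle complexity and settled the convex case. Chen et al. (2026) study second-order stationarity with persistent access to samples. Uniform convergence of gradients was developed by Mei et al. (2018). Dimension-dependent lower bounds such as that of Feldman (2016) concern empirical risk minimization, whereas ours covers all black-box algorithms.

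**2) Adaptive data analysis:** Our statistical argument uses fingerprinting (Tardos, 2008; Dwork et al., 2015) in the interactive manner of Hardt & Ullman (2014) and Steinke & Ullman (2015). Livni (2022) applied such attacks to gradient oracles. In those works an analyst dictates the queries. An optimizer chooses its own queries, can go back, and may learn from the structure of the attack. Related difficulties arise when the analyst has no private knowledge (Elder, 2016; Nissim et al., 2023).

**3) Borrowed tools:** We adapt checkpointing (Bennett, 1989), randomly shifted rounding (Saks & Zhou, 1999), code-based embeddings of paths (Rubinstein, 2016), and periodic random measurements (Boufounos, 2012) over spread frames (Kashin, 1977). Fearnley et al. (2021) showed, at exponentially high precision, that gradient descent can simulate continuous local search. We need such a simulation with only polylogarithmic loss.

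## 3 Preliminaries and problem statement

**1) Policy Evaluation and Learning:** An instance is a distribution of samples $\xi$ and a map $g(\theta;\xi)$, $\theta\in\mathbb R^d$, with $\mathbb E g(\theta;\xi)=\nabla F(\theta)$. We consider two kinds.

In *learning*, $g=\nabla_\theta f(\theta;\xi)$ and $F=\mathbb Ef$.

In *reversible PE*, $\xi=(s,r,s')$ is a stationary transition of a reversible chain $P$ with discount $\gamma$, and

$$g(\theta;\xi)=\big(V_\theta(s)-r-\gamma V_\theta(s')\big)\nabla V_\theta(s).$$

Here $F=\frac12\langle V_\theta-V^\pi,(I-\gamma P)(V_\theta-V^\pi)\rangle$ in the stationary inner product (Ollivier, 2018). The stationary points of $F$ are the TD fixed points, which are the zeros of the mean-squared projected Bellman error (MSPBE).

**2) Assumptions:** The following hold for all $\theta,\theta'$.

**Assumption 1** (Smoothness of order $q\in\{1,2,\infty\}$). The $L^q$ norm of $\|g(\theta;\xi)-g(\theta';\xi)\|$ is at most $L\|\theta-\theta'\|$.

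**Assumption 2** (Bounded gap). $F(0)-\inf F\le\Delta$.

**Assumption 3** (Bounded variance). $\mathbb E\|g(\theta;\xi)-\nabla F(\theta)\|^2\le\sigma^2$.

In every case $F$ is $L$-smooth. The case $q=2$ is mean-squared smoothness, and $q=\infty$ is the individual smoothness assumed for PILOT.

**3) Sample Complexity:** We count samples and calls separately.

**Definition 1.** An $(M,Q)$-algorithm is a randomized algorithm that receives $M$ i.i.d. samples and makes at most $Q$ adaptive calls. A call names a sample and a point $\theta$. It returns $f(\cdot;\xi)$, or $r$, $V_\cdot(s)$ and $V_\cdot(s')$, on an arbitrarily small neighborhood of $\theta$. We write $M^*$ for the least $M$ such that some $(M,Q)$-algorithm achieves $\|\nabla F(\hat\theta)\|\le\epsilon$ with probability $2/3$ on every instance.

## 4 The lower bound

**1) Construction Description:** The objective simulates a cyclic program. The population consists of $N$ *types*, at most $K$ of which appear in the data. Each round of the program asks for a vector correlated with a fresh population mean. Answers computed from the data gradually become too correlated with the sampled types. Those types then stop revealing information, so the data support only $\mathcal O(K)$ rounds. The descent direction vanishes only after many more rounds, or at points that are hard to find.

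Storing all the answers would take dimension $K^2$. We keep only a few running scores per type and level, and hide them behind random unit vectors. Checkpoints of geometrically increasing radii keep the objective Lipschitz, although its values range over an interval of length about $K$.

**2) Sample Complexity Results:** The construction gives the following.

**Proposition 1.** *There is an absolute constant $C$ such that, for integers $K,Q\ge1$ and any $B\ge C\log^C(Q+K+2)$, there is a random family $(f_{zz'})_{z,z'\in[N]}$ in dimension at most $BK$ with these properties.*

*(a) Each $f_{zz'}$ is $B$-Lipschitz and $B$-smooth. Also $|f_{zz'}-U|\le BK$ for a common function $U\ge0$ with $U(0)=0$.*

*(b) Fix any $K$ types. Any algorithm that makes $Q$ calls to functions $f_{zz'}$ with $z,z'$ among these types outputs, with probability at least $0.9$, a point where $N^{-2}\sum_{z,z'}f_{zz'}$ has gradient norm at least $1/B$.*

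Define the critical dimensions

$$H_1=\frac{L\Delta}{\epsilon^2},\qquad H_2=\frac{L\Delta}{\sigma\epsilon},\qquad H_\infty=\frac{L\Delta}{\sigma^2}.$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $k=\min\{d,H_q\}$ and $\mathfrak L=C\log^C(Q+k+2)$. Under Assumptions 1–3, if $k\ge\mathfrak L$ and $\sigma\ge\mathfrak L\epsilon$, then*

$$M^*\ \ge\ \frac1{\mathfrak L}\cdot\frac{\sigma^2}{\epsilon^2}\min\{d,H_q\}.$$

*This holds for learning, and for reversible PE with any $\gamma\in[0,1)$. For PE it also holds when the transitions form a single trajectory.*

**Remark 1.** Subtracting $\frac L2\|\omega\|^2$ from each loss gives a nonconvex–strongly-concave problem with condition number one. The bound therefore applies to the population version of the general minimax problem that PILOT solves.

## 5 A matching algorithm

**1) Algorithm Description:** The upper bound is standard. It combines a grid with the robust mean estimator of Nemirovski & Yudin (1983).

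**Algorithm 1** Robust gradient descent with replay.

1. Split the data into $n$ groups of size $\lceil2304\sigma^2/\epsilon^2\rceil$. Set $\theta=0$.
2. Average $g(\theta;\cdot)$ over each group. Let $\hat g$ be an average that is within $\epsilon/12$ of more than half of the averages.
3. If $\|\hat g\|\le7\epsilon/8$, return $\theta$.
4. Move $\theta$ to the point of $\frac{\epsilon}{8L\sqrt d}\mathbb Z^d$ nearest to $\theta-\frac\epsilon{2L}\hat g/\|\hat g\|$, and go to step 2.

**2) Sample Complexity Results:**

**Theorem 2.** *Under Assumptions 1–3, for a suitable $n=\mathcal O(d\log(2+dH_1))$, Algorithm 1 returns a point with $\|\nabla F\|\le\epsilon$ within $7H_1$ moves, with probability at least $2/3$.*

For $\epsilon\le\sigma$, SGD achieves $\mathbb E\|\nabla F\|\le\epsilon/3$ with $\mathcal O((1+H_1)\sigma^2\epsilon^{-2})$ samples. When $q\ge2$, SPIDER does so with $\mathcal O((1+H_2)\sigma^2\epsilon^{-2})$ samples. Markov's inequality and Theorems 1 and 2 now give the characterization.

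**Corollary 1.** *Let $Q$ be a sufficiently large polynomial in $H_1$ and $\sigma/\epsilon$. Under the hypotheses of Theorem 1,*

$$M^*=\tilde\Theta\Big(\min\Big\{\frac{d\sigma^2}{\epsilon^2},\frac{L\Delta\sigma^2}{\epsilon^4}\Big\}\Big)\ \ (q=1),\qquad M^*=\tilde\Theta\Big(\min\Big\{\frac{d\sigma^2}{\epsilon^2},\frac{L\Delta\sigma}{\epsilon^3}\Big\}\Big)\ \ (q=2).$$

*For $q=\infty$ and $d\le H_\infty$, we have $M^*=\tilde\Theta(d\sigma^2/\epsilon^2)$.*

## 6 Conclusion

For $q\in\{1,2\}$, the best use of data, up to logarithms, is either uniform convergence or a single pass. The result has three limits. It concerns black-box access, and the hard approximator is not a standard network. The bounds do not match for $q=\infty$ and $d>H_\infty$. Finally, the PE criterion is the norm of the expected TD update, and we do not determine the sample complexity of making the MSPBE gradient small.

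# Supplementary Material

Throughout, $\mathrm{clip}$ truncates a number to $[0,1]$, and a bar denotes the average over all types.

## A Supporting lemmas

**Lemma 1** (Lasry & Lions, 1986). *Let $f$ be $G$-Lipschitz, let $\delta>0$, and put $\rho=\delta/(3G)$. The function*

$$\tilde f(x)=\sup_{\|a\|\le\delta/3}\ \inf_{\|b\|\le2\delta/3}\Big[f(x+a+b)+\frac{\|b\|^2}{2\rho}-\frac{\|a\|^2}{\rho}\Big]$$

*is $G$-Lipschitz and $(6G/\delta)$-smooth, and $|\tilde f-f|\le G\delta$.*

This is the usual double envelope, because the constraints on $a,b$ are inactive for Lipschitz $f$. The formula has two consequences. First, $\tilde f$ near $x$ depends only on $f$ within distance $2\delta$ of $x$. Second, if $f$ has slope at most $c$ in a direction $e$ throughout that ball, then $\langle\nabla\tilde f(x),e\rangle\le c$.

The next lemma turns a cyclic program into an objective. Let $\Lambda\ge10$, and let $y$ consist of at most $\Lambda$ Euclidean blocks, called *registers*, each with a *scale* of at least $1$. Step $k$ of a cycle of steps has a target register $y_{(k)}$, of scale $s_k$. For every type $z$ it has an update $\Phi_{k,z}(y)$ and a potential $W_{k,z}(y)$. Both are $\Lambda$-Lipschitz and independent of $y_{(k)}$, and

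$$\|\Phi_{k,z}\|\le\Lambda s_k,\qquad |W_{k+1,z}-W_{k,z}|\le\Lambda s_k.$$

Let $y^+$ be $y$ with $y_{(k)}$ replaced by $\bar\Phi_k(y)$. Call $y$ *improving at step $k$* if $\bar W_{k+1}(y^+)\ge\bar W_k(y)+s_k/\Lambda$. Divide a clock axis $t\in\mathbb R$ periodically into intervals of length $3s_k$, one for each step.

**Lemma 2.** *There are functions $f_{zz'}(t,y)$, with Lipschitz and smoothness constants $\Lambda^{\mathcal O(1)}$, such that:*

*(a) If $t$ lies in step $k$ and $y$ is improving at step $k$, their average has gradient norm at least $\Lambda^{-\mathcal O(1)}$ at $(t,y)$.*

*(b) $|f_{zz'}-U|\le\max|W|+\Lambda^{\mathcal O(1)}\max_k s_k$, where $U\ge0$ and $U(0)=0$.*

*(c) Near $(t,y)$, the function $f_{zz'}$ is determined by $\Phi_{k,z},\Phi_{k,z'},W_{k,z},W_{k+1,z}$ within distance $1/\Lambda$ of $y$, for the steps $k$ within $1/\Lambda$ of $t$.*

*Proof.* Let $\psi(\eta)=\sin^2(\frac\pi2\mathrm{clip}(\eta))$. Put $a(\eta)=2\Lambda^3\psi(\eta)\psi(3-\eta)$ and $b(\eta)=\psi(\eta-1)$. In step $k$, write $s=s_k$, and let $\eta\in[0,3]$ be the elapsed clock time divided by $s$. Let $\hat y$ be the projection of $y_{(k)}$ onto the ball of radius $3\Lambda s$. Define

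$$f^0_{zz'}=-(1-b)W_{k,z}-bW_{k+1,z}+\frac s{2\Lambda}\Big(b-\frac\eta3\Big)+\frac as\langle\hat y-\Phi_{k,z},\hat y-\Phi_{k,z'}\rangle .$$

The pieces and their $t$-derivatives agree at the ends of the steps. Both $f^0_{zz'}$ and $\partial_tf^0_{zz'}$ are $G$-Lipschitz for some $G=\Lambda^{\mathcal O(1)}$. Put

$$U(y)=(G+1)\sum_i\big(\|y_i\|-2\Lambda\,\mathrm{scale}_i\big)_+.$$

Let $f_{zz'}$ be the smoothing of $f^0_{zz'}+U$ from Lemma 1, with $\delta$ a sufficiently small inverse power of $\Lambda$. This gives the regularity, (b) and (c).

For (a), we find a direction and, for each pair, an upper bound on the slope that holds throughout the $2\delta$-ball. It suffices that these bounds have a negative average.

If some register has norm at least $2.5\Lambda$ times its scale, shrinking it has slope at most $-1$ for every pair. Otherwise $\hat y=y_{(k)}$ nearby, and $r=\|y_{(k)}-\bar\Phi_k\|/s\le4\Lambda$. The inner product in $f^0_{zz'}$ averages to $s^2r^2$. Up to errors $\Lambda^{\mathcal O(1)}\delta$, we have the following average bounds:

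$$\text{advancing the clock:}\quad-b'\Big(\frac1{2\Lambda}-\Lambda r\Big)+a'r^2-\frac1{6\Lambda},\tag{1}$$

$$\text{moving }y_{(k)}\text{ toward }\bar\Phi_k:\quad\Lambda b-2ar.\tag{2}$$

Bound (1) uses that $y$ is improving. Bound (2) holds when the ball stays within step $k$. It uses that $U$ does not increase in this direction, because $\|\bar\Phi_k\|\le\Lambda s$. There are three cases.

- If $\eta\ge2$, then $b'=0$ and $a'\le0$, so (1) is at most $-1/(6\Lambda)$.
- If $1\le\eta\le2$, then $a'=0$. When $r\le1/(2\Lambda^2)$, (1) is at most $-1/(6\Lambda)$. Otherwise (2) is at most $-\Lambda$.
- If $\eta\le1$, then $b=b'=0$. When $a'r^2\le1/(12\Lambda)$, (1) is at most $-1/(12\Lambda)$. Otherwise $(a')^2\le2\pi^2\Lambda^3a$ gives $ar=\Omega(\Lambda^{-8})$. This also keeps $\eta$ inverse-polynomially far from $0$, so (2) applies. ∎

The last lemma allows us to apply a map with a very large Lipschitz constant in logarithmically many Lipschitz steps.

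**Lemma 3.** *There is an absolute constant $r_1>0$ with the following property. Let $\mathbb B$ be the ball of radius $4$ in $\mathbb R^n$. For each $i\ge0$ there is an $\mathcal O(2^i)$-Lipschitz map $E_i$ from $\mathbb B$ to a Euclidean space of dimension $\mathcal O((i+1)n)$, with $\|E_i\|=\sqrt{i+1}$. It has a locally $\mathcal O(2^{-i})$-Lipschitz left inverse $D_i$, which maps the open $r_1$-neighborhood of $E_i(\mathbb B)$ into $\mathbb B$.*

*Proof.* For a small constant $c$ and $n'=\lceil n/c\rceil$, there are vectors $a_1,\dots,a_{n'}$ such that every unit vector $e$ satisfies

$$\tfrac12\le\tfrac1{n'}\textstyle\sum_l\langle a_l,e\rangle^2\le2,\qquad\tfrac1{n'}\sum_{l\in\mathcal I}\langle a_l,e\rangle^2\le\tfrac1{10}\quad\text{whenever }|\mathcal I|\le cn'.$$

Gaussian vectors work, by the singular value bounds with deviation $2\sqrt{cn'(1+\log(1/c))}$ and a union bound over $\mathcal I$.

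Give $\mathbb C^{n'}$ the norm $\|y\|^2=\frac1{n'}\sum|y_l|^2$. The map $\Psi(x)=(\exp(\mathrm i\langle a_l,x\rangle))_l$ is $\sqrt2$-Lipschitz. For $y$ with all $|y_l|\le1$, let $G_y(x)=-\nabla_x\mathrm{Re}\langle y,\Psi(x)\rangle$. Then $G_y$ is $\sqrt2$-Lipschitz in $y$, and $G_{\Psi(x)}(x)=0$.

Put $r=\sqrt c/2$ and $r_1=r/200$. If $\|y-\Psi(x)\|\le r$, at most $cn'$ coordinates differ by more than $1/2$. Hence

$$\nabla G_y(x)\succeq\big[\tfrac12(\tfrac12-\tfrac1{10})-\tfrac1{10}\big]I=\tfrac1{10}I.$$

Consequently, if $\|y-\Psi(x_0)\|\le3r_1$, then $G_y$ is strongly monotone on the ball of radius $r/2$ about $x_0$. It has a unique zero there, within $15\|y-\Psi(x_0)\|$ of $x_0$.

Set $E_i(x)=(\Psi(2^lrx/32))_{l=0}^i$. Suppose $\|E_i(x)-E_i(x')\|\le3r_1$. The two arguments of $\Psi$ are within $r/2$ at $l=0$. Whenever they are within $r/2$, the previous paragraph puts them within $45r_1\le r/4$. By induction they are within $45r_1$ at $l=i$.

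Given $y$ within $r_1$ of some $E_i(x_0)$, project the coordinates of its last block onto the unit disc. Take the zero of $G$ near $2^irx_0/32$, undo the scaling, and project onto $\mathbb B$. This defines $D_i(y)$. If $\|y-y'\|\le r_1$, both zeros lie within $60r_1$ of $2^irx_0/32$, so they differ by at most $15\|y-y'\|$. This shows that $D_i$ is well defined and locally Lipschitz as claimed. ∎

## B Proof of Proposition 1

Let $Z=Q+K+2$ and $\lambda=\log Z$. "Polynomial" means $Z^{\mathcal O(1)}$. Set

$$T=2^J\in[400K,800K),\qquad N=100(J+1)K,\qquad\vartheta_j=2j+2,\qquad\tau_j=C_1\sqrt{\lambda2^j/m}.$$

Here $C_1$ is a large constant, and $m=\Theta(\lambda^3T)$ is even and large enough that

$$(\vartheta_J+1)\textstyle\sum_{j\le J}\tau_j\le0.01.\tag{3}$$

We also use a sufficiently large even polynomial $\Gamma$, and reciprocals of integers $\delta_0\gg\delta_1\gg\delta_2$. Each of these is a sufficiently small inverse polynomial given the preceding ones. Call the $K$ types available to the algorithm *exposed*.

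### B.1 The discrete program

For each *name* in $[\Gamma]$, independently draw $p$ uniformly from $[-m^{-1/2},m^{-1/2}]^m$. Given $p$, draw codewords $c_1,\dots,c_N\in\{\pm m^{-1/2}\}^m$ with independent entries and mean $p$.

A *record* is either void, or consists of a name, a parent name, a length $\mathrm{len}$, and numbers $(S_z,\mu_z,\nu_z)$ for every type. These are a score, the largest discrepancy within the current block, and the largest inherited discrepancy. Type $z$ is *alive* in the record if $\max\{\mu_z,\nu_z\}\le\vartheta_J+1$.

Records are held by *nodes*, which are arranged in cycles as described in B.2. Write $\mathcal N[v]$ for the records of $v$ and its two neighbors. Write $c_z(v)$ for the codeword attached to the name of $v$. The symbol $\bot$ means "no node".

The program repeats $\mathrm{Block}(J)$, where

$$\mathrm{Block}(0)=\mathrm{Open}_0;\ \mathrm{Round},$$
$$\mathrm{Block}(j)=\mathrm{Open}_j;\ \mathrm{Block}(j-1);\ \mathrm{Commit}_j;\ \mathrm{Block}(j-1);\ \mathrm{Commit}_j.$$

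Different occurrences within $\mathrm{Block}(J)$ count as different instructions. An instruction of level $j$ writes to a register $R_j$, and Round has level $0$. It reads source nodes and a vector $u\in\frac1m\mathbb Z^m$ with $\|u\|\le5$. If its first source $v$ is $\bot$ or void, the output is void. Otherwise the output gets an independent uniform name and the following entries.

- **Open$_j$** reads $v$ from $R_{j+1}$. It sets $\mathrm{len}=S_z=\mu_z=0$, takes the name of $v$ as parent name, and sets $\nu_z=\max\{\mu_z(v),\nu_z(v)\}$. Open$_J$ has no source and sets $\nu_z=0$.
- **Round** reads $v$ from $R_0$ and copies its record. It sets $\mathrm{len}=1$, $S_z=\langle u,c_z(v)\rangle$ and $\mu_z=(0.2-S_z)_+/\tau_0$.
- **Commit$_j$** reads $v$ from $R_j$ and $w$ from $R_{j-1}$. Index the coordinates of $u$ by the integers in $[-m/2,m/2)$. Suppose that $w$ holds a non-void record whose parent name is that of some $v^*\in\mathcal N[v]$, and that $u_b\ge1/4$ for some $b$. Take the first such $v^*$ and $b$. The instruction then *merges*: it copies $v^*$, adds the length and scores of $w$, and sets
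$$\mu_z=\max\{\mu_z(v^*),\ \mu_z(w),\ |S_z(w)/\tau_{j-1}-b|\}.$$
In all other cases it copies the record of $v$.

Each type offers a *hint* for $u$, computed from the last source. For Round, the hint is $c_z(v)$ if $z$ is alive in $v$. For Commit$_j$, it is the basis vector with index $\lfloor S_z(w)/\tau_{j-1}\rfloor$ if $z$ is alive in $w$ and $\mu_z(w)\le\vartheta_{j-1}+1$. All other hints are zero.

We restrict the admissible outputs of an instruction in three ways. The length is at most the number of rounds elapsed in its block. Scores lie in $m^{-3/2}\mathbb Z$ and satisfy $|S_z|\le5\,\mathrm{len}$. Discrepancies take the polynomially many values that the formulas can produce. The instructions preserve these restrictions, and hint indices stay in range. There are $\exp(\mathcal O(N\lambda))$ admissible records.

### B.2 Hiding the records

Each instruction has its own nodes. A node is a pair consisting of a *label* and a position in the cycle $\mathbb Z_\Gamma$. Its parity is the parity of its position.

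For each source, a label lists at most two triples of admissible records, each with a parity and a weight, together with a weight for $\bot$. It also lists two vectors $u^0,u^1\in\mathbb R^m$ of norm at most $4.5$. Weights and vector entries are multiples of $\delta_0$. The weights of a source lie in $[0,1]$ and are not all zero.

Every node draws its record independently from its label, as follows. Draw each source with probability proportional to the weights. Take the vector indexed by the parity of the last source, or $u^0$ if that source is $\bot$ or absent. Round its coordinates independently and without bias to adjacent multiples of $1/m$. Then apply the instruction.

There are $\exp(\mathcal O((N+m)\lambda))$ nodes. Give each an independent uniform unit vector $a_v\in\mathbb R^n$, its *atom*, where $n$ is a large constant times $(N+m)\lambda$. With probability at least $0.999$, distinct atoms have inner products at most $10^{-3}$ in absolute value. We define the instance on this event.

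**Reading.** The *star* of $v$ is the union of the two segments from $a_v$ halfway to the atoms of its neighbors. Let $d_v(y)$ be the distance from $y$ to this star. Let $d_*=\min_vd_v$, over the nodes of the instruction that last wrote the register being read.

Taking inner products with $a_v$ shows that stars of distinct nonadjacent nodes are at least $0.49$ apart. So at most two nodes have $d_v\le0.2$, and two such nodes are adjacent. Define costs $\kappa$, weights $\alpha$ and gates $\beta$ by

$$\kappa_v=\mathrm{clip}(20d_v-2),\qquad\alpha_v=\mathrm{clip}(2-20d_v),\qquad\beta_v=\mathrm{clip}(4-20d_v),$$
$$\kappa_\bot=\mathrm{clip}(1-20d_*),\qquad\alpha_\bot=\mathrm{clip}(20d_*-1).$$

The weights sum to at least $1$, and positive weight implies zero cost. Also $\kappa_v<1$ implies $\beta_v=1$. None of these functions changes when $y$ is projected onto the ball of radius $2$. Let $\hat R_j$ be that projection of $R_j/2^j$.

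**Writing.** An *input* $x$ is a point of a ball $\mathbb B$ of radius $4$. It has one block in $\mathbb R^n$ for each source, and two *slots* in $\mathbb R^m$. Its *features* are the weights of the source blocks and the coordinates of the slots.

Draw one hidden shift $\upsilon$ uniformly from $(0,1)$, and round each feature $a$ to $\delta_0\lfloor a/\delta_0+\upsilon\rfloor$. The rounded features, together with the triples $\mathcal N[v]$ and parities of the nodes that have nonzero rounded weight, form the label of $x$. Let $\varphi(x)$ be $\mathrm{clip}(\cdot/\delta_1)$ applied to the least distance from a feature to a rounding boundary.

Let $h(x)=\sum_ih_i(x_i)$. Each $h_i$ vanishes at $0$ and is piecewise linear on a grid of mesh $\delta_2$. Its increments are independent and uniform on $\{0,2,\dots,\Gamma-2\}$. The atoms with the label of $x$ form a closed polygon. Define $\mathrm{Out}(x)$ to be $\varphi(x)$ times the point at position $h(x)\bmod\Gamma$ on this polygon.

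The label is locally constant wherever $\varphi>0$. Hence $\mathrm{Out}$ has a polynomial Lipschitz constant.

### B.3 Potentials and steps

After an instruction of level $j$, the active levels are $J,\dots,j$. Let $\mathrm{rem}_l$ count the rounds remaining in the current level-$l$ block, excluding those in an active lower block.

Consider a tuple $\mathbf v=(v_J,\dots,v_j)$ of nodes or $\bot$. Type $z$ *approves* level $l$ if it approves all higher levels, $v_l\ne\bot$, and every record in $\mathcal N[v_l]$ satisfies three conditions:

- it is non-void;
- it has $\mu_z\le\vartheta_l$;
- if $l<J$, its parent name occurs in $\mathcal N[v_{l+1}]$.

Put

$$w_z(\mathbf v)=\sum_{l\text{ approved}}\Big(\mathrm{rem}_l+\min_{\mathcal N[v_l]}\mathrm{len}\Big),\qquad W^{\rm out}_z=\min_{\mathbf v}\Big[w_z(\mathbf v)+\sum_l2^l\kappa_{v_l}(\hat R_l)\Big].$$

Let $W^{\rm in}_z$ be $W_z^{\rm out}$ of the preceding instruction. Let $W^0_z$ be $W^{\rm out}_z$ with level $j$ omitted. For an input $x$, define

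$$A_z(x)=\min\Big[w_z(v_J,\dots,v_{j+1},\mathsf r)+\sum_{l>j}2^l\kappa_{v_l}(\hat R_l)+2^{j+1}(\text{input costs})\Big].$$

The minimum is over $v_J,\dots,v_{j+1}$, the source nodes, and the lattice vector $u$. Here $\mathsf r$ is the resulting output record, used in place of $\mathcal N[v_j]$. The input costs are the costs $\kappa$ of the sources at their blocks of $x$, plus $\mathrm{clip}(50\|u-x^{\rm slot}\|-1)$. The slot is chosen by parity as in B.2.

Levels $l$ and below contribute between $0$ and $2^l$ to $w_z$. A choice of cost $1$ can therefore be replaced by choices of cost zero without increasing the total. So **each minimum is attained with every individual cost below $1$**. The same bound gives

$$W^0_z\le W^{\rm in}_z,\ A_z,\ W^{\rm out}_z\le W^0_z+2^j.\tag{4}$$

Level $j$ has registers $R_j,X_{-1},X_0,\dots,X_I$, all of scale $s=2^j$. Here $I=\mathcal O(\lambda)$, and $2^I$ is a polynomial much larger than $1/\delta_2$ and the Lipschitz constants of $h$ and $\mathrm{Out}$. Take $E_i,D_i$ from Lemma 3, and write

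$$e_i=\mathrm{dist}(X_i/s,E_i(\mathbb B))/r_1,\qquad\chi_i=\mathrm{clip}(3-4e_i),\qquad\chi'_i=\mathrm{clip}(1-2e_i).$$

Let $x_{[i]}=D_i(X_i/s)$, and let $x_{[-1]}$ be the projection of $X_{-1}/s$ onto $\mathbb B$. Each instruction is executed by the following steps.

| Step | Update | Potential before the step |
|---|---|---|
| Load | $X_{-1}\leftarrow s\,x^z$ | $W^{\rm in}_z$ |
| Encode | $X_0\leftarrow sE_0(x_{[-1]})$ | $A_z(x_{[-1]})$ |
| Refine, $0\le i<I$ | $X_{i+1}\leftarrow s\chi_iE_{i+1}(x_{[i]})$ | $W^0_z+\chi'_i(A_z(x_{[i]})-W^0_z)$ |
| Store | $R_j\leftarrow s\chi_I\mathrm{Out}(x_{[I]})$ | $W^0_z+\chi'_I(A_z(x_{[I]})-W^0_z)$ |

The source blocks of $x^z$ are the vectors $\hat R_l$ of the source registers. Slot $b$ of $x^z$ is $\sum_v\beta_v\,\mathrm{hint}_z(v)$, summed over the nodes of parity $b$ for the last source. At most one term is nonzero.

By (4) and Lemma 3, these steps meet the requirements of Lemma 2 with $\Lambda=\lambda^{\mathcal O(1)}$. The total dimension is $K\lambda^{\mathcal O(1)}$.

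Assign each step a *gain* $g_k$. It is $0.9T$ for the Load of Open$_J$, $-2^jK/N$ for every other Load of level $j$, and $0$ otherwise. There are at most $3\cdot2^{J-j}$ instructions of level $j$. Hence $\sum g_k\ge T/2$, while $\sum s_k=\mathcal O(T\lambda^2)$.

Add constants of size $\mathcal O(T)$ to the potentials so that the gains become proportional to $s_k$. This is consistent around the cycle, since the total gain is unchanged. Lemma 2 now gives the functions $f_{zz'}$ and part (a) of the proposition.

For part (b), it suffices to prove that the algorithm's output satisfies, at its step $k$,

$$\bar W_{k+1}(y^+)\ge\bar W_k(y)+g_k,\tag{5}$$

where the potentials are the unshifted ones.

### B.4 What the algorithm sees

Treat the output as one more call. We define an *ideal run*, which creates nodes only when they are requested. A request is a pair $(x,o)$, consisting of a Store input and an integer offset. It stands for position $\lfloor h(x)\rfloor+o$ on the cycle of $x$. A call is processed as follows, for each of the at most two steps in Lemma 2(c).

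1. Examine the vectors $\hat R_l$ and the source blocks of the inputs used by the step, each projected onto the ball of radius $2$. For each existing node whose atom has inner product at least $1/5$ with an examined vector, request its two neighbors by changing its offset by $\pm1$.
2. In a Store step with $x=x_{[I]}$ defined, reveal the increments of each $h_i$ on the three grid intervals around $x_i$. Request $(x,o)$ for $o=-1,\dots,2$.

Two Store inputs of the same instruction are *linked* if, in every coordinate, all increments between them have been revealed. Their difference in $h$ is then known. The value $h(x)\bmod2$ is always known, because the increments are even.

A request reuses the earliest existing node that has a linked input and the same position modulo $\Gamma$. If there is none, it creates a node with a fresh atom and fresh codewords. Its record is drawn using the *unrounded* features of $x$.

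Near-orthogonality leaves $\mathcal O(1)$ atoms per examined vector in step 1, and we stop the run if it fails. So only polynomially many nodes are created.

The run answers calls using only the created nodes, with $\varphi=1$. It treats a type that is not alive in a record as not approving that record. The *view* consists of all requests, revealed increments, created atoms and names, drawn sources and vectors $u$, and the codewords of each exposed type at nodes where it is alive.

The view determines all answers. Indeed, a type that is alive in an output was alive in every record whose scores or discrepancies were used to form it. By induction, the view determines whether an exposed type is alive, and its entries if it is. The same holds for the hypothetical outputs in $A_z$.

**Lemma 4.** *The real and ideal runs can be coupled so that, with probability at least $0.98$, the following hold. The runs agree, and created nodes have distinct names. Every Store input has $\varphi=1$. Every node whose star is within $0.25$ of an examined vector has been created, along with its neighbors.*

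*Proof.* Sample the real instance lazily, and exclude five events.

(i) Near-orthogonality fails, or an examined vector has inner product at least $1/5$ with an atom not yet revealed. In a run that ignores unrevealed atoms, these atoms are independent of the examined vectors. The probability is therefore at most $0.001+Z^{\mathcal O(1)}\cdot\#\text{nodes}\cdot e^{-\Omega(n)}$.

(ii) Two created nodes share a name. This has probability $Z^{\mathcal O(1)}/\Gamma$.

(iii) A feature of a Store input lies within $3\delta_1$ of a rounding boundary. The ideal run does not use $\upsilon$, and each input has $\mathcal O(m)$ distinct feature values. The probability is $\mathcal O(Qm\delta_1/\delta_0)$.

(iv) Two Store inputs are not linked when the later one is processed, yet their $h$-values are within $2o_{\max}+2$ modulo $\Gamma$. Here $o_{\max}$ is a polynomial bound on all offsets. An unrevealed uniform increment lies between the inputs, so the probability is $Z^{\mathcal O(1)}/\Gamma$.

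(v) The draws of sources and $u$ from rounded and unrounded features differ. Under a maximal coupling this has probability $\mathcal O(m^2\delta_0)$ per node.

The polynomial factors do not depend on $\Gamma$ or on the $\delta_i$. Our choices therefore make the total at most $0.02$.

Outside (i), the stars of unrevealed nodes are more than $0.25$ from every examined vector. They do not affect the answers, since we may take $\Lambda$ large in Lemma 2(c).

Linked inputs differ by $\mathcal O(Q\delta_2)$ in each coordinate, so outside (iii) they have the same label. Outside (iv), two requests therefore denote the same real node exactly when the ideal run identifies them. On the ball of Lemma 2(c), the input $x_{[I]}$ moves by $\mathcal O(2^{-I})$. So $\varphi=1$ there, and only the revealed increments and requested nodes are used.

Finally, when names are distinct, $\nu_z$ of a record equals $\max\{\mu_z,\nu_z\}$ of the node named as its parent. Induction from level $J$ gives:

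$$z\text{ approves level }l\ \Longrightarrow\ \max\{\mu_z,\nu_z\}\le\vartheta_J\text{ in every record at that level}.\tag{6}$$

This also covers the hypothetical records. The convention about types that are not alive therefore changes no answer. ∎

### B.5 Fingerprinting

Each non-void created node has a *history*: the sequence of its $\mathrm{len}$ rounds, concatenated at merges. Round $t$ uses a vector $u_t$ and an Open$_0$ node $o_t$, whose mean is $p_t$. The nodes $o_t$ are distinct, because a block can be merged only into the node from which it was opened. Put $S^*=\sum_t\langle u_t,p_t\rangle$.

**Lemma 5.** *With probability at least $0.99$, the following hold in the ideal run.*

*(a) In every non-void created node of level $j$, every unexposed type has $|S_z-S^*|\le\tau_j/2$.*

*(b) For every non-void created node $v$ and every type, $\langle\bar c(v),c_z(v)\rangle\ge0.3$.*

*(c) If a created node of level $J$ has $\mu_z\le\vartheta_J$ for some unexposed $z$, its length is at most $33K$.*

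*Proof.* The quantity in (b) is a sum of $m$ independent terms in $[-1/m,1/m]$, with total mean at least $1/3$. Hoeffding's inequality and a union bound prove (b).

Condition on the entire view. This fixes all histories and all $u_t$. Given also the means, the unexposed codewords have their original law. So $S_z-S^*$ is sub-Gaussian with variance proxy $25\cdot2^j/m$, and a union bound proves (a).

For (c), let $\mathcal A_t$ be the set of exposed types alive in $o_t$, and let $a=|\mathcal A_t|$. Given the view, the coordinates of $p_t$ are independent rescaled Beta variables whose parameters sum to $a+2$. Their mean is

$$\hat p_t=\frac1{a+2}\sum_{i\in\mathcal A_t}c_i(o_t).$$

Thus

$$\sum_{i\in\mathcal A_t}\langle u_t,c_i(o_t)-p_t\rangle=2\langle u_t,p_t\rangle+(a+2)\langle u_t,\hat p_t-p_t\rangle.\tag{7}$$

A $\mathrm{Beta}(a_1,a_2)$ variable is sub-Gaussian with variance proxy $1/(4(a_1+a_2+1))$ (Marchal & Arbel, 2017). The last term of (7) therefore has proxy at most $25(K+2)/m$. By a union bound, it is at least $-0.04$ for every created Round node.

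Now take a node as in (c). Its $\mu_z$ dominates every discrepancy of $z$ in its history. By (a) and (3), every round has $\langle u_t,p_t\rangle\ge0.19$. So the sum of (7) over the history is at least $\mathrm{len}/3$.

We bound the same sum one type at a time. Discrepancies pass upward at merges and downward at openings. Hence an exposed type $i$ belongs to $\mathcal A_t$ for an initial segment $t\le t_i$ of the history. Suppose this segment is nonempty.

The rounds before $t_i$ are exactly those held by the successive parents of $o_{t_i}$. Each such parent holds at most one merged block, so there is at most one block of each level. Consider such a block, of level $j$, merged with index $b$. Since $i$ is alive in $o_{t_i}$,

$$|S_i-b\tau_j|\le(\vartheta_J+1)\tau_j.$$

The bound on $\mu_z$ and (a) give $|S^*-b\tau_j|\le(\vartheta_J+1)\tau_j$. By (3), these blocks contribute at most $0.02$ in total. Round $t_i$ contributes at most $10$. Summing over the exposed types gives $\mathrm{len}/3\le11K$. ∎

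By (a), any two unexposed types have scores within $\tau_j$ of each other in a created node of level $j$. Their values of $\mu$, and of $\nu$, therefore differ by at most $1$. Together with (6), this shows that **if one unexposed type approves a level, all unexposed types are alive there**.

### B.6 The output is improving

Assume the events of Lemmas 4 and 5. We prove (5) for each kind of step.

**Encode and Refine.** Encode leaves the potential unchanged. In Refine, if $\chi'_i>0$, then $\chi_i=1$ and the potential rises to $A_z(x_{[i]})$. If $\chi_i'=0$, the potential starts at its lower bound $W^0_z$.

**Store.** If $\chi'_I=0$, use (4). Otherwise $\chi_I=\varphi=1$, and $R_j/s$ is placed on the polygon of $x_{[I]}$. Then $\bot$ and all nodes of other cycles have cost $1$. Every record on this cycle is the output of a choice of zero input cost. Hence $W^{\rm out}_z\ge A_z(x_{[I]})$ for every type.

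**Load of Open$_J$.** Here $A_z=T$. By Lemma 5(c), $W^{\rm in}_z\le33K<0.09T$ for every unexposed type. The exposed types have mass at most $0.01$ and $W_z^{\rm in}\le T$. The gain is at least $0.9T$.

**Other Loads.** By (4), an exposed type loses at most $2^j$, which accounts for $g_k$. It remains to show that $A_z(\bar x)\ge W^{\rm in}_z$ for unexposed $z$, where $\bar x$ is the average of the inputs $x^z$.

Take a minimizer in $A_z(\bar x)$ with every cost below $1$. If its last source is a node, that node has gate $1$. So $u$ is within $0.04$ of the average hint of that node.

*Open$_j$.* Let $v$ be the source. If $v=\bot$, use the tuple $(v_J,\dots,v_{j+2},\bot)$ in $W_z^{\rm in}$, whose total is no larger. Otherwise use $(v_J,\dots,v_{j+1})$. If level $j+1$ is not approved, $w_z$ does not change. If it is approved, then $v$ equals $v_{j+1}$ or is adjacent to it. The new record is then approved, and $2^j$ remaining rounds move from level $j+1$ to level $j$.

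For Round and Commit, use in $W_z^{\rm in}$ the same higher nodes followed by the sources. The costs do not increase, so we need only compare $w_z$. We may assume that $z$ approves level $j$ beforehand, since otherwise there is nothing to lose.

*Round.* All unexposed types are alive, so the average hint is within $0.01$ of $\bar c(v)$. Lemma 5(b) gives $\langle u,c_z(v)\rangle\ge0.25$. The output has $\mu_z=0$ and length $1$, so $w_z$ is unchanged.

*Commit$_j$ with a merge.* Since $u_b\ge1/4$, some unexposed type gave the hint $b$. Comparing $z$ with that type gives

$$\mu_z(w)\le\vartheta_{j-1}+2=\vartheta_j,\qquad|S_z(w)/\tau_{j-1}-b|\le2.$$

The output is approved and has length $\mathrm{len}(v^*)+\mathrm{len}(w)$. So $w_z$ does not decrease.

*Commit$_j$ without a merge.* The output copies $v$, so a loss is possible only if $z$ approved level $j-1$. In that case the parent name of $w$ occurs in $\mathcal N[v]$. Moreover, all unexposed types give nonzero hints, on at most two indices. Some coordinate of $u$ is then at least $0.495-0.04>1/4$. This forces a merge, a contradiction.

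Thus (5) holds with probability at least $0.97$, on an event that includes near-orthogonality. Conditioning the random family on near-orthogonality and applying Lemma 2(a) proves Proposition 1. ∎

## C Proof of Theorem 1

Let $B$ be the bound of Proposition 1 evaluated at $Q$ and $k$. Set

$$K=\Big\lfloor\frac k{32B^4}\Big\rfloor,\qquad p=\frac{64B^4\epsilon^2}{\sigma^2},\qquad\ell=\frac{8B^2\epsilon\,p^{1/q-1}}L.$$

For a large enough constant in $\mathfrak L$, we have $K\ge1$ and $p\le1$. The family of Proposition 1 fits in $\mathbb R^d$, and we let it ignore the extra coordinates. Put $\hat f_\zeta=f_\zeta+3BK$ for $\zeta\in[N]^2$.

**Learning.** A sample is $(\iota,\zeta)$, with $\iota\sim\mathrm{Bernoulli}(p)$ and an independent uniform $\zeta$. Its loss is

$$f(\theta;\iota,\zeta)=\frac\iota p\,2B\epsilon\ell\,\hat f_\zeta(\theta/\ell).$$

**PE.** A state is $s=(\iota,\zeta,\varsigma)$, with an additional uniform sign $\varsigma$. Successive states are independent, so the chain is reversible. Rewards are zero, and

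$$V_\theta(s)=\varsigma\sqrt{2f(\theta;\iota,\zeta)}.$$

Then

$$g(\theta;s,s')=\Big(1-\gamma\varsigma\varsigma'\iota'\sqrt{\hat f_{\zeta'}/\hat f_\zeta}\Big)\nabla f(\theta;\iota,\zeta).$$

Since $U+2BK\le\hat f_\zeta\le U+4BK$, the factor in parentheses is at most $3$ in absolute value and is $1$-Lipschitz in $\theta/\ell$. Its average over the signs is $1$.

In both settings $F=\mathbb Ef$. Moreover, $g$ has norm at most $8B^2\epsilon\iota/p$ and Lipschitz constant at most $8B^2\epsilon\iota/(p\ell)$. The choices of $\ell$ and $p$ give Assumptions 1 and 3. Since $p\ge\epsilon^2/\sigma^2$,

$$F(0)-\inf F\le4B^2\epsilon\ell K\le32B^4K\Delta/H_q\le\Delta,$$

which is Assumption 2.

Suppose $M\le K/(40p)$. The data contain at most $2M$ samples or states, whether or not the transitions form a trajectory. Only those with $\iota=1$ give access to the family, and each involves two types. By Markov's inequality, at most $K$ types are exposed with probability at least $0.9$.

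The data are independent of the family, so we may condition on them and apply Proposition 1(b). With probability at least $0.8$, the output has $\|\nabla F\|\ge2\epsilon$. Some realization of the family therefore defeats the algorithm. Finally,

$$\frac K{40p}=\Omega\Big(\frac{k\sigma^2}{B^8\epsilon^2}\Big).\qquad∎$$

## D Proof of Theorem 2

Fix $\theta$. By Chebyshev's inequality, each group average is within $\epsilon/24$ of $\nabla F(\theta)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-n/8}$. On this event $\hat g$ exists and $\|\hat g-\nabla F(\theta)\|\le\epsilon/8$.

The ball of radius $4\Delta/\epsilon$ contains at most $(1+64\sqrt dH_1)^d$ grid points. For the stated $n$, the estimate is accurate at all of them with probability at least $2/3$.

A move has rounding error at most $\epsilon/(16L)$ and length at most $9\epsilon/(16L)$. When the estimate is accurate, smoothness shows that $F$ changes by at most

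$$\Big(-\frac78\cdot\frac7{16}+\frac18\cdot\frac9{16}+\frac12\cdot\frac{81}{256}\Big)\frac{\epsilon^2}L<-\frac{\epsilon^2}{7L}.$$

By induction, there are at most $7H_1$ moves, and all iterates stay in the ball. At termination, $\|\nabla F\|\le7\epsilon/8+\epsilon/8=\epsilon$. ∎
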